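# The Price of Guidance in Pattern Shared Sparsification for Analog Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In pattern shared sparsification (PSS), all devices upload the same fraction $p$ of the coordinates of their accumulated gradients, so that the wireless channel can add them. The pattern can be drawn at random or chosen in part by a guiding device. Guided patterns have been presumed to inherit the convergence guarantees of random ones. We show that they do not, and we determine the price. Consider quadratic losses whose Hessians have eigenvalues in $[\mu,L]$ and diagonal entries at most $\ell$, where $\ell\ge2\mu$ and the value $L$ is attainable. We assume noise-free links and a constant learning rate, and compare worst-case linear convergence bounds with a fixed prefactor. Random selection needs $\Theta((\ell/p+pL)/\mu)$ iterations per constant-factor reduction of the expected excess loss. No pattern rule improves this order, even one that knows the loss. If $p\le1/2$ and a device chooses $b\ge1$ coordinates, at most half of the pattern, the count on non-IID data becomes $\Theta((pL+\min\{L/p,\,b\ell/p^2\})/\mu)$. A single guided coordinate can therefore cost a factor $1/p$, and more can cost $1/p^2$. The bound for random selection improves the known $O(L/(p\mu))$. With additional terms, it extends to smooth strongly convex losses and noisy fading channels.**

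***Index Terms*—Federated learning, over-the-air computation, sparsification, local gradient accumulation, minimax convergence rate.**

## I. Introduction

In analog federated learning (FL), devices transmit simultaneously and a parameter server (PS) receives the sum of their signals. When the model has more coordinates than the channel can carry, the gradients must be compressed. Local top-$k$ sparsification [2] is awkward here, because a sum of differently sparsified vectors is dense.

Ahn, Bennis and Kang [1] avoid this difficulty with *pattern shared sparsification* (PSS). Every device uploads the same coordinates and accumulates the others locally. They give three ways to choose the pattern: at random, from a gradient computed at the PS, or from the accumulated gradient of one device, padded with random coordinates. They analyze the first. Since the guided rules do better in their experiments, they argue that the analysis covers those rules too.

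The argument is plausible. A device-guided pattern still contains many random coordinates, and the guide only adds further uploads. This paper asks whether those uploads are harmless, and whether any guide can improve the worst-case rate. Both answers are negative in the setting described below. The reason is that accumulation under a memoryless pattern acts as momentum and permits a large learning rate. A guide can interfere with this mechanism by uploading correlated coordinates in quick succession.

### A. Related Work

Shared random patterns with accumulation were also studied over wireless channels in [3]. Accumulation, or error feedback, is usually analyzed through a virtual iterate [4], which we use as well. For a shared linear compressor and exact gradients, Stich [5] obtains $\tilde O(L/(p\mu))$ iterations regardless of data heterogeneity. This is the best bound we know for PSS with random selection. The tight analyses in [6], [7] take the worst case over contractive compressors, so they do not distinguish between pattern rules. ScaleCom [8] shares the top-$k$ pattern of a rotating leader, and its analysis relies on similarity between local and global patterns.

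The bounds in [1] allow a range of learning rates that is independent of $p$. They assume uniformly bounded gradients, which no strongly convex loss on $\mathbb R^D$ has, and accumulators that are independent of the model. Theorem 2 shows that without these assumptions the range must shrink with $p$.

Mitliagkas *et al.* [9] observed that geometrically distributed staleness produces momentum in expectation. The role of the Hessian diagonal is familiar from parallel coordinate descent [10], which needs $O((\ell/p+L)/\mu)$ iterations. Methods that add explicit momentum to shared sketches, such as [11], can be faster than PSS on quadratics. Our lower bounds concern the choice of pattern within PSS and do not apply to such methods.

### B. Our Contributions

- We prove a linear rate for random selection on smooth strongly convex losses over a fading channel, up to a noise floor (Theorem 1). On quadratics with noise-free links it gives $O((\ell/p+pL)/\mu)$ iterations. This improves [5] by a factor of up to order $1/p^2$, and can be smaller than the count for uncompressed gradient descent.
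- For quadratics, noise-free links, a constant learning rate and a fixed prefactor, no pattern rule improves this order (Theorem 2).
- In the same setting we determine the order for device-guided PSS, for $p\le1/2$ and any number of guided coordinates up to half of the pattern (Theorems 3 and 4). With independent uniform leaders and $M\ge2/p$ devices, we also give an explicit instability threshold that holds for every prefactor (Theorem 5).

## II. Problem Definition

### A. System Set-Up

There are $M\ge2$ devices with differentiable local losses $F_m:\mathbb R^D\to\mathbb R$. The global loss $F=\frac1M\sum_mF_m$ has minimizer $\theta^*$, and we write $f=F-F(\theta^*)$. As in the analysis of [1], devices compute full local gradients.

A *pattern* $S_t$ is a diagonal $0/1$ matrix with exactly $k\ge2$ ones, and $p=k/D$. Starting from $\Delta_m^0=0$, round $t$ performs

$$w_{m,t}=\nabla F_m(\theta_t)+\Delta_m^t,\qquad \Delta_m^{t+1}=(\mathbf I-S_t)w_{m,t},\tag{1}$$

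$$\theta_{t+1}=\theta_t-\frac{\eta}{M}\sum_{m}S_tw_{m,t}-z_t.\tag{2}$$

Here $\mathbf I$ is the identity, $\eta>0$ is a constant learning rate, and $z_t$ is the effect of receiver noise.

### B. Communication Model

The $k=2I$ selected entries occupy $I$ complex channel uses with $\mathcal{CN}(0,1)$ noise. Under the power limit $P$, devices invert their channels $h_m^t$ with the common scaling of [1],

$$\gamma_t=\min_m\frac{|h_m^t|\sqrt{PI}}{\|S_tw_{m,t}\|}.\tag{3}$$

Given the past, the pattern and the channels, $z_t$ has IID centered Gaussian entries on the pattern, with total variance $\eta^2I/(M\gamma_t)^2$. For random selection we assume that the channels are independent of the past and of $S_t$, and that $\mathrm E|h_m^t|^{-2}\le\Psi$. We set $\nu=\Psi/(MP)$. *Noise-free links* means $z_t=0$ and $\nu=0$.

## III. Pattern Rules

A *pattern rule* is any way of choosing $S_t$. It may use the past, additional randomness, and full knowledge of the losses. We single out three cases.

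*1) Random selection:* The pattern is uniform and independent of the past.

*2) Guided selection:* A guide chooses a set $J_t$ of $b$ coordinates. The other $k-b$ coordinates, called the *padding*, are drawn uniformly from the complement of $J_t$. Each coordinate outside $J_t$ is thus uploaded with probability

$$\pi=\frac{k-b}{D-b}\le p.\tag{4}$$

In *device-guided PSS*, $J_t$ consists of the $b$ largest entries in magnitude of $w_{\hat m,t}$, where the leader $\hat m$ may change with $t$. In [1] the leader is the device with the best channel. We idealize that scheme by fixing $b$, making the transmission of $J_t$ free, and letting the leader upload its gradient too.

*3) PS-guided selection:* The pattern consists of the $k$ largest entries in magnitude of $\nabla F_{\rm PS}(\theta_t)$, where $F_{\rm PS}$ is a loss held by the PS.

## IV. Convergence Analysis

### A. Preliminaries

We write $\|v\|_A^2=v^TAv$.

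**Assumption 1.** $F$ is twice continuously differentiable. There is a matrix $A\preceq L\mathbf I$ with all $A_{ii}\le\ell\le L$ such that, for some $\mu>0$ and every $\theta$,

$$\mu\mathbf I\preceq\nabla^2F(\theta)\preceq A,\qquad A-\nabla^2F(\theta)\preceq\delta\mathbf I.\tag{5}$$

One can always take $\delta=L$, and $\delta=0$ for quadratic losses.

**Assumption 2.** For every $\theta$, $\ \frac1M\sum_m\|\nabla F_m(\theta)-\nabla F(\theta)\|^2\le G^2+Bf(\theta)$.

**Definition 1.** Let $2\mu\le\ell\le L\le\mu+D(\ell-\mu)$. The class $\mathcal Q$ consists of all families $F_m(\theta)=\frac12\theta^TH\theta+\langle c_m,\theta\rangle$ with $\mu\mathbf I\preceq H\preceq L\mathbf I$ and $H_{ii}\le\ell$. A rule with learning rate $\eta$ has a *$(C,r)$-guarantee*, where $C\ge1$ and $0<r\le1$, if with noise-free links

$$\mathrm Ef(\theta_t)\le C(1-r)^tf(\theta_0)\tag{6}$$

for every instance in $\mathcal Q$, every $\theta_0$ and every $t$.

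The upper bound on $L$ in Definition 1 only says that an eigenvalue $L$ is compatible with the diagonal constraint.

In all proofs we translate so that $\theta^*=0$, and put

$$g_t=\nabla F(\theta_t),\qquad e_t=\frac\eta M\sum_m\Delta_m^t,\qquad u_t=e_t+\eta g_t,\qquad x_t=\theta_t-e_t.$$

Since the pattern is shared, (1) and (2) give

$$\theta_{t+1}=\theta_t-S_tu_t-z_t,\qquad e_{t+1}=(\mathbf I-S_t)u_t,\qquad x_{t+1}=x_t-\eta g_t-z_t.\tag{7}$$

With noise-free links, an upload of coordinate $i$ in round $t$ sets $\theta_{t+1,i}=x_{t+1,i}$. Otherwise that coordinate of $\theta$ does not move.

The following sampling bound is standard; compare [10].

**Lemma 1.** *If $S$ is a uniform pattern and $A\succeq0$ has diagonal entries at most $\ell$, then $\mathrm E\|(S-p\mathbf I)u\|_A^2\le p\ell\|u\|^2$ for every $u$.*

*Proof:* Put $c=(k-1)/(D-1)\le p$. Two distinct coordinates are both selected with probability $pc$. The left side therefore equals $p(1-c)\sum_iA_{ii}u_i^2-p(p-c)\|u\|_A^2$. ∎

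### B. Convergence Results

We begin with random selection.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*

$$\Lambda=\frac{(1+\nu)\ell}{p}+pL+\delta,\qquad \chi=\frac{256\,\eta\ell\nu}{p\mu}.$$

*If $\eta\Lambda\le1/4$ and $\chi B\le1$, then random selection satisfies*

$$\mathrm Ef(\theta_t)\le6\left(1-\frac{\eta\mu}{8}\right)^tf(\theta_0)+\chi G^2.\tag{8}$$

*Proof:* See Appendix A. ∎

**Theorem 2.** *If any pattern rule has a $(C,r)$-guarantee with learning rate $\eta$, then*

$$r\le4\eta\mu\ln(4C),\qquad \eta\ell\le34Cp,\qquad \eta pL\le2C.\tag{9}$$

*Consequently $r\le144\,C\ln(4C)\,\mu/(\ell/p+pL)$.*

*Proof:* See Appendix B. ∎

We now turn to guided selection. The upper bounds hold for every guide, and the lower bounds hold for the device guide of [1].

**Theorem 3.** *Let Assumption 1 hold, with noise-free links, $p\le1/2$ and $1\le b<k$. Consider guided selection with an arbitrary guide.*

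*(i) For $\eta=\pi/(4L)$, we have $\mathrm Ef(\theta_t)\le2(1-\eta\mu)^tf(\theta_0)$.*

*(ii) If $F$ is quadratic and $\eta=\frac1{12}(\pi L+b\ell/\pi^2)^{-1}$, then $\mathrm Ef(\theta_t)\le21(1-\eta\mu/14)^tf(\theta_0)$.*

*Proof:* See Appendix C. ∎

**Theorem 4.** *For every $C\ge1$ there is a constant $c(C)$ with the following property. For all $M\ge2$, all $1\le b\le k$ and every choice of leaders, a $(C,r)$-guarantee for device-guided PSS satisfies*

$$r\le\frac{c(C)\,\mu}{pL+\min\{L/p,\ b\ell/p^2\}}.\tag{10}$$

*Proof:* See Appendix D. ∎

Theorems 2 and 4 use a fixed prefactor. The next result excludes every prefactor.

**Theorem 5.** *Let $p\le1/2$, $M\ge2/p$ and $1\le b\le k$. Suppose that each leader is uniform and independent of the past. If*

$$\eta L_b\ge72p,\qquad L_b=\min\{L,\ \mu+b(\ell-\mu)\},$$

*then there is an instance in $\mathcal Q$ on which device-guided PSS with noise-free links satisfies (6), for all $\theta_0$ and $t$, for no pair $(C,r)$. The differences between the local gradients in this instance can be arbitrarily small.*

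*Proof:* See Appendix E. ∎

**Corollary 1.** *Fix $C\ge21$. Let $T$ be the infimum of $1/r$ over all learning rates and $(C,r)$-guarantees of a rule. With implied constants depending only on $C$,*

$$\inf_{\rm rules}T\asymp T_{\rm random}\asymp\frac{\ell/p+pL}{\mu}.\tag{11}$$

*If $p\le1/2$ and $1\le b\le k/2$, then also*

$$T_{\rm device}\asymp\frac{pL+\min\{L/p,\ b\ell/p^2\}}{\mu}.\tag{12}$$

*Proof:* Theorem 1 with $\nu=\delta=0$ and Theorem 2 give (11). For (12), we have $p/2\le\pi\le p$. Take the better of the two bounds in Theorem 3 and compare it with Theorem 4. ∎

**Remark 1.** *For a quadratic loss, random selection gives*

$$\mathrm E\theta_{t+1}=\mathrm E\theta_t+(1-p)(\mathrm E\theta_t-\mathrm E\theta_{t-1})-p\eta H\,\mathrm E(\theta_t-\theta^*).$$

*This is heavy-ball iteration with step $p\eta$, which explains the term $pL$. The term $\ell/p$ pays for the fluctuations around this mean. The term $b\ell/p$ inside (12) bounds the curvature on $b/p$ coordinates, the number that a guide can touch during the lifetime of an accumulator.*

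**Remark 2.** *For general smooth strongly convex losses and noise-free links, Theorem 1 gives $O((\ell/p+L)/\mu)$ iterations. With noise, the floor in (8) is at most $64\nu G^2/\mu$, independently of $p$ and $D$. We do not prove that the term $\delta$ is necessary, although the behavior of heavy-ball iteration beyond quadratics [13] suggests that it is.*

**Remark 3.** *For $k<D$, PS-guided selection need not converge at any learning rate. Take $F_m=\frac\mu2\|\theta\|^2$ and $F_{\rm PS}=F+\varepsilon\sum_{i\in J}\theta_i$, where $|J|=k$ and $\varepsilon>0$. If $\theta_0$ vanishes on $J$ and $0<\mu\|\theta_0\|_\infty<\varepsilon$, the pattern is always $J$ and $\theta_t=\theta_0$ forever.*

## V. Examples and Discussion

The differences are most visible when $L=\ell/p^2$, so that the two terms in (11) balance. Corollary 1 then gives the following orders, where the device-guided rows assume $p\le1/2$ and $b\le k/2$.

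| Scheme | $T$ in units of $\ell/\mu$ |
|---|---|
| Uncompressed gradient descent | $p^{-2}$ |
| Random selection | $p^{-1}$ |
| Device-guided, $b=1$ | $p^{-2}$ |
| Device-guided, $b\ge1/p$ | $p^{-3}$ |

Random selection uses a fraction $p$ of the bandwidth and also needs fewer rounds than uncompressed descent. In the worst case, one guided coordinate per round removes the advantage in rounds.

For an explicit example with noise-free links, take

$$M=50,\quad D=62500,\quad k=2500,\quad b=1250,\quad \mu=1,\quad \ell=2,\quad L=1250,\quad \eta=1/400.$$

Theorem 1 gives linear convergence of random selection on all of $\mathcal Q$. However, $\eta L_b=3.125>72p=2.88$. By Theorem 5, device-guided PSS with independent uniform leaders has no linear mean-square guarantee at the same learning rate, although half of its pattern is random.

These are worst-case statements, and the constant in Theorem 4 is large. They do not contradict the experiments in [1], where guidance helps on particular data. The instances behind Theorems 4 and 5 exploit a basic feature of non-IID data: local gradients do not vanish at $\theta^*$. Near the optimum, the leader therefore selects coordinates according to its own residual gradient and their ages.

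## VI. Conclusion

On quadratic losses with noise-free links and a constant learning rate, random selection is order-optimal among all shared patterns for guarantees with a fixed prefactor. Device guidance does not inherit its rate, and (12) gives the price in terms of the number of guided coordinates. Two questions remain open: whether the nonquadratic term in Theorem 1 is necessary, and whether a pattern rule can beat (11) by tolerating very large transients.

## Appendix A: Proof of Theorem 1

Define

$$V=\Big(1-\frac p2\Big)f(\theta)+\frac p2\langle g,e\rangle+\frac\mu2\|x\|^2+\Big(\frac p{2\eta}-\frac\mu2\Big)\|e\|^2.$$

We will use $\eta\mu\le p/4$, $\eta pL\le1/4$ and $\|g\|^2\le2Lf$. A superscript $+$ denotes the next iterate.

**Lemma A.1.** *We have $\frac38f\le V\le2f+\mu\|\theta\|^2+\frac{7p}{4\eta}\|u\|^2$.*

*Proof:* From $|\langle g,e\rangle|\le\frac\eta2\|g\|^2+\frac1{2\eta}\|e\|^2$ we get

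$$\frac p2|\langle g,e\rangle|\le\frac f8+\frac p{4\eta}\|e\|^2.$$

This gives the lower bound. Together with $\|x\|^2\le2\|\theta\|^2+2\|e\|^2$, it also gives

$$V\le\frac98f+\mu\|\theta\|^2+\frac{7p}{8\eta}\|e\|^2.$$

Now substitute $\|e\|^2\le2\|u\|^2+4\eta^2Lf$. ∎

**Lemma A.2.** *Conditionally on the past, with $N=\mathrm E\|z\|^2$,*

$$\mathrm EV^+-V\le-\eta\mu\langle g,\theta\rangle+p^2\Big(\frac{pL}4+\frac{3\delta}4+\frac{3\ell}{2p}-\frac1{2\eta}\Big)\|u\|^2+\frac{3\ell}2N.\tag{A.1}$$

*Proof:* Put $s=Su+z$, $\zeta=s-pu$ and $Z=\mathrm E\|\zeta\|_A^2$. The noise is centered given $S$, so Lemma 1 yields

$$Z=\mathrm E\|(S-p\mathbf I)u\|_A^2+\mathrm E\|z\|_A^2\le p\ell\|u\|^2+\ell N.$$

Since $\nabla^2F\preceq A$,

$$\mathrm Ef(\theta^+)-f(\theta)\le-p\langle g,u\rangle+\frac{p^2}2\|u\|_A^2+\frac Z2.\tag{A.2}$$

Next, integrating the Hessian along the step gives $g^+=g-(A-R)s$, where the random matrix $R$ satisfies $0\preceq R\preceq\delta\mathbf I$ and $R\preceq A$. We treat the three parts of $\langle g^+,e^+\rangle$ separately. First,

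$$\mathrm E\langle g,e^+\rangle-\langle g,e\rangle=-p\langle g,u\rangle+\eta\|g\|^2.$$

Second,

$$-\mathrm E\langle As,e^+\rangle=-p(1-p)\|u\|_A^2+Z-\mathrm E\|z\|_A^2.$$

Third, $e^+=u-s+z$, so

$$\langle Rs,e^+\rangle\le\langle Rs,u\rangle+\frac14\|z\|_R^2\le\frac{3p\delta}2\|u\|^2+\frac{\|\zeta\|_A^2}{2p}+\frac14\|z\|_A^2.$$

Adding these gives

$$\mathrm E\langle g^+,e^+\rangle-\langle g,e\rangle\le-p\langle g,u\rangle+\eta\|g\|^2-p(1-p)\|u\|_A^2+\frac{3p\delta}2\|u\|^2+\Big(1+\frac1{2p}\Big)Z.\tag{A.3}$$

Finally, put $E=\|u\|^2-\|e\|^2=2\eta\langle g,u\rangle-\eta^2\|g\|^2$. By (7),

$$\mathrm E\|x^+\|^2-\|x\|^2=-2\eta\langle g,\theta\rangle+E+N,\qquad \mathrm E\|e^+\|^2-\|e\|^2=E-p\|u\|^2.\tag{A.4}$$

Combine (A.2)–(A.4) with the weights in $V$. The terms in $\langle g,u\rangle$ and $\|g\|^2$ cancel. The coefficient of $\|u\|_A^2$ is $p^3/4$, and that of $Z$ is $(3+p)/4\le1$. Using $\mu\le\ell$ gives (A.1). ∎

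Let $w$ be the average of the $w_m$. Bounding the maximum that arises from (3) by a sum gives

$$N\le p\nu\Big(\|u\|^2+\frac{\eta^2}M\sum_m\|w_m-w\|^2\Big).$$

After substitution in (A.1), the coefficient of $\|u\|^2$ is at most

$$p^2\Big(\frac32\Lambda-\frac1{2\eta}\Big)\le-\frac{p^2}{8\eta}.$$

Strong convexity gives $\langle g,\theta\rangle\ge f+\frac\mu2\|\theta\|^2$. Hence, by Lemma A.1,

$$\eta\mu\langle g,\theta\rangle+\frac{p^2}{8\eta}\|u\|^2\ge\frac{\eta\mu}4V.$$

Write $v_t=\mathrm EV_t$, $W_t=\frac1M\sum_m\mathrm E\|w_{m,t}-w_t\|^2$ and $\beta=\frac32\ell p\nu\eta^2$. We have shown that

$$v_{t+1}\le(1-\eta\mu/4)v_t+\beta W_t.$$

Apply $\|a+a'\|^2\le\|a\|^2/(1-p/2)+(2/p)\|a'\|^2$ to (1). With $W_{-1}=0$, Assumption 2 and Lemma A.1 give

$$W_t\le\Big(1-\frac p2\Big)W_{t-1}+\frac2p\Big(G^2+\frac83Bv_t\Big).$$

Put $\Phi_t=v_t+(4/p-1)\beta W_{t-1}$. Since $8\beta/p^2=\frac3{64}\eta\mu\chi$,

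$$\Phi_{t+1}\le\Big(1-\frac{\eta\mu}4+\frac{\eta\mu\chi B}8\Big)v_t+\Big(\frac4p-2\Big)\beta W_{t-1}+\frac3{64}\eta\mu\chi G^2.$$

We have $\chi B\le1$ and $4/p-2\le(1-p/4)(4/p-1)$. Therefore

$$\Phi_{t+1}\le(1-\eta\mu/8)\Phi_t+\frac3{64}\eta\mu\chi G^2.$$

The claim follows from $\Phi_0\le2f(\theta_0)$ and $\mathrm Ef(\theta_t)\le\frac83\Phi_t$. ∎

## Appendix B: Proof of Theorem 2

We use identical local losses and $\theta_0=\mathbf 1$. If $H=\lambda\mathbf I$, an upload after $T$ accumulated gradients multiplies the corresponding coordinate of $\theta$ by $1-\eta\lambda T$.

*First inequality.* It is trivial if $\eta\mu>1/2$. Otherwise take $H=\mu\mathbf I$ and $t=\lfloor1/(2\eta\mu)\rfloor\ge1/(4\eta\mu)$. For every pattern sequence, each coordinate of $\theta_t$ is at least $1-\eta\mu t\ge1/2$. Thus $1/4\le Ce^{-rt}$, which is the claim.

*Second inequality.* Take $H=\ell\mathbf I$ and put $a=\eta\ell$. Let $i$ be a uniformly random coordinate, and let $T$ be the number of rounds up to and including its first upload. The guarantee implies that $T<\infty$ almost surely and that $\mathrm E\theta_{t,i}^2\le C$.

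An upload after a gap $T'$ changes $\theta_i^2$ by $(-2aT'+a^2T'^2)\theta_i^2$. Summing over the uploads completed by time $n$ gives

$$\theta_{n,i}^2+2a\sum_{t<n}\theta_{t,i}^2\ge a^2T^2\,1\{T\le n\}.$$

Hence $a^2\,\mathrm E[T^2\,1\{T\le n\}]\le C(1+2an)$, and this extends to real $n>0$.

Put $n_0=1/(2p)$. Only $k$ coordinates are uploaded per round, so $\Pr(T>n_0)\ge1/2$. Applying the last bound on each interval $(2^{j-1}n_0,2^jn_0]$ and summing over $j\ge1$ gives

$$\frac12\le\frac{4C}{3(an_0)^2}+\frac{8C}{an_0}.$$

This fails if $an_0\ge17C$. Therefore $a\le34Cp$.

*Third inequality.* Take $H=\mu\mathbf I+(L-\mu)\mathbf 1\mathbf 1^T/D$, which is admissible by Definition 1. For any pattern, the mean of the coordinates of $\theta_1$ is $1-\eta pL$. Since $H\succeq L\mathbf 1\mathbf 1^T/D$, we get $(1-\eta pL)^2\le C$. Hence $\eta pL\le1+\sqrt C\le2C$. ∎

## Appendix C: Proof of Theorem 3

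### A. Part (i)

We follow the argument for EF21-P [12]. Every coordinate is uploaded with conditional probability at least $\pi$, so

$$\mathrm E\|e^+\|^2\le(1-\pi)\|u\|^2\le\Big(1-\frac\pi2\Big)\|e\|^2+\frac{2\eta^2}\pi\|g\|^2.$$

Smoothness, $\|\nabla F(x)\|^2\ge2\mu f(x)$ and $\|\nabla F(x)-g\|\le L\|e\|$ give

$$f(x^+)\le(1-\eta\mu)f(x)-\frac\eta2(1-\eta L)\|g\|^2+\frac{\eta L^2}2\|e\|^2.$$

For $\eta=\pi/(4L)$, the quantity $f(x)+\frac L2\|e\|^2$ therefore contracts in expectation by the factor $1-\eta\mu$. It starts at $f(\theta_0)$, and $f(\theta)\le2f(x)+L\|e\|^2$. ∎

### B. Part (ii)

Let $H$ be the Hessian of $F$. The learning rate satisfies $\eta(\pi L+\ell/\pi)\le1/12$ and $\eta b\ell\le\pi^2/12$.

Let $\Pi$ be the spectral projector of $H$ onto the eigenvalues above $\pi/(5\eta)$. Put $H_1=H\Pi$ and $H_0=H-H_1$. In this subsection, $v_1=\Pi v$ and $v_0=v-\Pi v$ for a vector $v$, and $\theta_{\rm in}$ denotes the initial point. Define

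$$Q=\Big(1-\frac\pi2\Big)\|\theta\|_{H_1}^2+\pi\langle g_1,e\rangle,$$

$$V=Q+\frac\pi{2\eta}\big(\|x_1\|^2+\|e\|^2\big)+3\|x\|_{H_0}^2,$$

$$\mathcal D=\pi\|\theta\|_{H_1}^2+\eta\|g_0\|^2+\frac{\pi^2}{8\eta}\|u\|^2.$$

We split a round into two steps without changing its outcome. The *random step* uploads the padding and, independently, each coordinate of $J_t$ with probability $\pi$. The *guided step* uploads the rest of $J_t$. In the random step every coordinate has inclusion probability $\pi$. The bound of Lemma 1 holds with $\pi$ in place of $p$, by applying the lemma outside $J_t$ and independence inside $J_t$.

**Lemma C.1.** *The value $V^{\rm r}$ after the random step satisfies $\mathrm EV^{\rm r}\le V-\mathcal D$.*

*Proof:* Put $E_j=\|u_j\|^2-\|e_j\|^2$ for $j=0,1$. Repeat (A.2) and (A.3) for the quadratic with Hessian $H_1$, where now $R=0$ and $z=0$. This bounds the expected change of $Q$ by

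$$-\frac\pi\eta E_1+\Big(\frac{\pi^3L}2+\frac{3\pi\ell}2\Big)\|u\|^2\le-\frac\pi\eta E_1+\frac{\pi^2}{8\eta}\|u\|^2.$$

As in (A.4), the expected change of the second term of $V$ is

$$-\pi\|\theta\|_{H_1}^2+\frac\pi\eta E_1+\frac\pi{2\eta}E_0-\frac{\pi^2}{2\eta}\|u\|^2.$$

Here

$$\frac\pi{2\eta}E_0\le\pi\langle g_0,u\rangle\le2\eta\|g_0\|^2+\frac{\pi^2}{8\eta}\|u\|^2.$$

Since $x^+=\theta-u$ and $x=x^++\eta g$, the change of the third term is at most

$$-6\eta\langle g_0-H_0u,g_0\rangle\le-3\eta\|g_0\|^2+3\eta\|H_0u\|^2\le-3\eta\|g_0\|^2+\frac{\pi^2}{8\eta}\|u\|^2.$$

Adding the three bounds proves the lemma. ∎

**Lemma C.2.** *If $V$ and $\mathcal D$ are evaluated after the guided step, then $V-\mathcal D/2\le V^{\rm r}$.*

*Proof:* Let $(\theta,e)$ be the state after that step. The state before it is $(\theta+d,e+d)$, where $d$ is supported on $J=J_t$ and $\langle d,e\rangle=0$. The vector $x$ does not change. With $v=\theta+\pi e/2$,

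$$V^{\rm r}-V\ge2\langle d,H_1v\rangle+\frac\pi{2\eta}\|d\|^2\ge-\frac{2\eta}\pi\|(H_1v)_J\|^2\ge-\frac{2\eta b\ell}\pi\|v\|_{H_1}^2.$$

The last step holds because the principal submatrix of $H_1$ on $J$ has trace at most $b\ell$. Moreover, $v=(\mathbf I-\pi\eta H/2)\theta+\pi u/2$, so

$$\|v\|_{H_1}^2\le2\|\theta\|_{H_1}^2+\frac{\pi^2L}2\|u\|^2\le\frac2\pi\mathcal D.$$

The claim follows from $4\eta b\ell/\pi^2\le1/2$. ∎

Put $U=V-\mathcal D/2$. The two lemmas give

$$\mathrm EU^+\le U-\mathcal D/2.\tag{C.1}$$

It remains to compare $U$ with $f$ and $\mathcal D$. We use

$$\pi|\langle g_1,e\rangle|\le\frac1{12}\|\theta\|_{H_1}^2+\frac\pi{4\eta}\|e\|^2,\qquad \|\theta\|_{H_0}^2\le2\|x\|_{H_0}^2+\frac{2\pi}{5\eta}\|e\|^2.$$

Since $\pi\le1/2$, we have

$$V\ge\frac23\|\theta\|_{H_1}^2+\frac14\|\theta\|_{H_0}^2+\frac{3\pi}{20\eta}\|e\|^2.$$

Using $\|u\|^2\le2\|e\|^2+2\eta^2L\|\theta\|_H^2$, we also have

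$$\frac{\mathcal D}2\le\frac14\|\theta\|_{H_1}^2+\frac1{20}\|\theta\|_{H_0}^2+\frac1{192}\|\theta\|_H^2+\frac\pi{16\eta}\|e\|^2.$$

Thus $U\ge\frac16\|\theta\|_H^2=f/3$.

In the other direction, substitute $x=\theta-e$ and use $\frac\pi\eta\|\theta_1\|^2\le5\|\theta\|_{H_1}^2$. This gives

$$V\le\frac{73}{12}\|\theta\|_H^2+\frac{2\pi}\eta\|e\|^2\le7\|\theta\|_H^2+\frac{4\pi}\eta\|u\|^2.$$

Because $\eta\mu\le\pi/12$,

$$\mathcal D\ge\eta\mu\|\theta\|_H^2+\frac{\pi^2}{8\eta}\|u\|^2\ge\frac{\eta\mu}7V\ge\frac{\eta\mu}7U.$$

By (C.1), $U$ contracts in expectation by the factor $1-\eta\mu/14$. Initially $e=0$, so $U\le V\le\frac72\|\theta_{\rm in}\|_H^2=7f(\theta_{\rm in})$. ∎

## Appendix D: Proof of Theorem 4

By (9), it suffices to bound $\eta\min\{L/p,b\ell/p^2\}$ in terms of $C$. Put

$$R=\lceil4\sqrt C\rceil,\qquad K=1200R^2.$$

If $48R>1/(32Kp)$, then $\eta L/p\le2C/p^2\le2C(1536RK)^2$, and we are done. Otherwise let $n=48Rj$ be the largest multiple of $48R$ that does not exceed $1/(32Kp)$. Then $n\ge1/(64Kp)$, and (9) gives $\eta\mu n\le1/8$.

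Put $\lambda=K/(\eta n)$. We will show that

$$\lambda>\min\{L-\mu,\ nb(\ell-\mu)\}.\tag{D.1}$$

Since $2\mu\le\ell\le L$, this implies $\eta\min\{L/p,b\ell/p^2\}\le2K(64K)^2$ and proves the theorem. Suppose that (D.1) fails.

*The instance.* Choose disjoint sets $J,J'$ of $nb$ coordinates each, which is possible since $2nb\le D$. The Hessian

$$H=\mu\mathbf I+\frac\lambda{nb}\mathbf 1_J\mathbf 1_J^T$$

is admissible. Put $c=\mathbf 1_J+(1+\frac1{2n})\mathbf 1_{J'}$ and $c_m=\kappa_mc$, where the $\kappa_m$ are nonzero and sum to zero. Start from $\theta_0=\varepsilon\mathbf 1_J$.

For $t<2n$, entry $i$ of $w_{m,t}$ is $\kappa_mc_ia_{t,i}+O(\varepsilon)$, uniformly over all pattern sequences. Here $a_{t,i}=t+1$ if $i$ has never been uploaded, and $a_{t,i}\le t$ otherwise. For small $\varepsilon$, every leader therefore ranks the coordinates in the same way: never-uploaded coordinates of $J'$ first, never-uploaded coordinates of $J$ next, and all others last.

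Divide $\theta_t$ and $x_t$ by $\varepsilon$, and let $y_t$ be the mean of $\theta_t$ over $J$. Then $f(\theta_t)/f(\theta_0)\ge y_t^2$, so $\mathrm Ey_t^2\le C$. For $i\in J$,

$$x_{t+1,i}=x_{t,i}-\eta(\mu\theta_{t,i}+\lambda y_t),\qquad x_{0,i}=1.\tag{D.2}$$

*A good event.* Put $t_0=n-j$ and $t_1=n+j$. Consider the following three conditions.

1. Before time $t_1$, the padding hits at most $nb/(4K)$ coordinates of $J\cup J'$.
2. $\sum_{t_0\le t<t_1}|y_t|\le2jR$.
3. $|y_{t_1}|\le R$.

The expected number of hits is at most $4n^2bp$. By Markov's inequality, the conditions fail with probabilities at most $16Knp\le1/2$, $\sqrt C/R\le1/4$ and $C/R^2\le1/16$, respectively. Fix an outcome on which all three hold.

Since $nb/(4K)\le jb$, the guide stays inside $J'$ in all rounds before $t_0$. All of $J'$ has been uploaded by time $n$. In each round from $n$ to $t_1-1$, at least $b$ coordinates of $J$ are still untouched, because $n\ge3j$. The guide therefore uploads $jb$ distinct coordinates of $J$ during these rounds.

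*Accumulation.* We show by induction that, for $t\le t_0$ and $i\in J$,

$$\tfrac12\le y_t\le1,\qquad 1-2K\le\theta_{t,i}\le1.$$

If these bounds hold before time $t$, each preceding decrement in (D.2) lies in $[K/(4n),2K/n]$. Hence

$$1-2Kt/n\le x_{t,i}\le1-Kt/(4n).$$

Each $\theta_{t,i}$ is a present or past value of $x_i$, which gives the bound on $\theta_{t,i}$. At most a fraction $1/(4K)$ of $J$ has been uploaded, which gives the bound on $y_t$. In particular, $1-2K\le x_{t_0,i}\le1-K/6$.

*Release.* For $t_0\le t\le t_1$, suppose that $|\theta_{\tau,i}|\le3K$ for all $\tau<t$. Condition 2 and (D.2) give

$$|x_{t,i}-x_{t_0,i}|\le2j\eta\lambda R+6j\eta\mu K\le\frac{4KRj}n=\frac K{12}.$$

The bound $3K$ thus persists by induction, and $x_{t,i}\le1-K/12$ throughout this interval.

At time $t_1$, every coordinate of $\theta$ in $J$ is at most $1$. A fraction at least $j/n$ of them is at most $1-K/12$. Hence

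$$y_{t_1}\le1-\frac K{576R}<-R,$$

contradicting condition 3. This proves (D.1). ∎

## Appendix E: Proof of Theorem 5

Choose disjoint sets $J,J'$ of size $b$, and let

$$H=\mu\mathbf I+\frac{L_b-\mu}b\mathbf 1_J\mathbf 1_J^T.$$

Put $\sigma=2\lfloor pM/2\rfloor/M\in[p/2,p]$. Give $\sigma M$ devices the vectors $c_m=\kappa_m\mathbf 1_J$ and the others $c_m=\kappa_m\mathbf 1_{J'}$. Both groups contain at least two devices. We can therefore choose arbitrarily small nonzero $\kappa_m$ that sum to zero in each group.

Start from $\theta_0=\varepsilon\mathbf 1_J$. Over any fixed horizon and for small enough $\varepsilon$, a leader from the first group selects $J$, and any other leader selects $J'$. Call this behavior the *block rule*. Its dynamics are linear in $\theta_0$. A bound (6) for device-guided PSS would thus hold for the block rule at all times. Suppose that it does.

Under the block rule, let $y_t$ and $\bar e_t$ be the means over $J$ of $\theta_t$ and $e_t$, in conditional expectation given the leader sequence. With $s=\eta L_b$ and $\bar u_t=\bar e_t+sy_t$,

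$$y_{t+1}=y_t-\phi_t\bar u_t,\qquad \bar e_{t+1}=(1-\phi_t)\bar u_t.$$

The $\phi_t$ are IID, equal to $1$ with probability $\sigma$ and to $\pi$ otherwise. Write $\alpha_1=\mathrm E\phi_t$ and $\alpha_2=\mathrm E\phi_t^2$.

Jensen's inequality gives $\mathrm Ef(\theta_t)\ge\frac{bL_b}2\mathrm Ey_t^2$, so $\mathrm Ey_t^2\to0$. Since $\mathrm E(y_{t+1}-y_t)^2=\alpha_2\mathrm E\bar u_t^2$, we also have $\mathrm E\bar u_t^2\to0$ and $\mathrm E\bar e_t^2\to0$.

Now define

$$Y_t=\Big(1-\frac{\alpha_1}2\Big)sy_t^2+\alpha_1sy_t\bar e_t+\alpha_1\bar e_t^2.$$

Direct expansion gives

$$\mathrm EY_{t+1}-\mathrm EY_t=\Big\{s\Big[\Big(1+\frac{\alpha_1}2\Big)\alpha_2-\alpha_1^2\Big]-\alpha_1(2\alpha_1-\alpha_2)\Big\}\,\mathrm E\bar u_t^2.$$

The coefficient in braces is at least $s(\alpha_2-\alpha_1^2)-2\alpha_1^2$. We have

$$\alpha_1\le\sigma+p,\qquad \alpha_2-\alpha_1^2=\sigma(1-\sigma)(1-\pi)^2\ge\sigma/8.$$

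The coefficient is therefore nonnegative when $s\ge16(\sigma+p)^2/\sigma$. This holds for $s\ge72p$, because $\sigma\in[p/2,p]$. Thus $\mathrm EY_t\ge Y_0>0$ for all $t$, contradicting $\mathrm EY_t\to0$. ∎
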